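\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\RC}{RC}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calR}{\mathcal R}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\UF}{\mathcal U_{\calF}}
\newcommand{\SR}{\mathcal S_{\calR}}
\newcommand{\DR}{\mathcal D_{\calR}}
\newcommand{\W}{\mathbf W_{\calR}}
\newcommand{\I}{\mathbf I}
\newcommand{\Proj}{\mathbf P}
\newcommand{\one}{\mathbf 1}
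\newcommand{\norm}[1]{\lVert #1\rVert}

\title{REFILL: The Entanglement Frontier of Nonlinear Class Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representation-level class unlearning edits features until no probe can tell the forget classes apart. For Gaussian classes, the entanglement frontier of Cai et al.\ gives the least damage to the retain logits that a \emph{linear} deleting map can do. We extend the frontier to all measurable maps, including randomized ones. At every noise level $\sigma$, deletion is free exactly when the forget-discriminant subspace is orthogonal to the retain readout. When the retain head distinguishes the forget means, as it generically does, the least cost is $\exp(-(\calE+o(1))/\sigma^2)$ as $\sigma\to0$. We determine $\calE$ exactly, for any number of classes and a head of any rank, together with its trade-off against exponentially small leakage. Up to a factor of four, the exponent is set by the forget class that is \emph{second} closest to the retain set. When the two closest classes tie, we determine the cost itself up to a constant factor. Hard-gated projections are exponentially suboptimal. The optimal erasers resample the gated inputs so as to cancel the leakage of the inputs that the gate misses.
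\end{abstract}

\section{Introduction}
\label{sec:intro}

A classifier that has stopped predicting a class may still expose it through its features. Class unlearning is therefore audited by training a new probe on the edited representation. \citet{scope} formalize the within-forget part of this audit: a map deletes the forget classes if no linear probe separates them better than chance. They charge a map the mean squared change it causes in the retain logits of retain inputs.

Their main theorem, the entanglement frontier, computes the least such cost over linear maps. In coordinates with isotropic retain second moment it equals $\norm{\Proj_{\UF}\W^\top}_F^2$, where $\UF$ is spanned by the differences of the forget means and $\W$ holds the retain rows of the head. They also show that a gated projection can cost much less. That guarantee, however, lets the probe beat chance by the gate's miss rate, and it comes with no converse for general nonlinear maps. This leaves a question open. \emph{What does deletion cost when the eraser may be any map at all?}

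We answer it to exact exponential order in the same model, with the same deletion criterion and cost. A natural guess is that the answer is the error of a test between forget and retain inputs. The guess is wrong. Exact deletion can be exponentially cheap even when a forget class coincides with a retain class. What matters is whether the tail of one forget class can be masked by mass of another, and how many retain inputs sit where that mass is taken from.

The contributions are the following.
\begin{itemize}
\item We determine the small-noise exponent of the frontier over all erasers, for exact deletion and for exponentially small leakage, under a generic condition on the means (Theorem~\ref{thm:main}). It is a finite-dimensional geometric quantity, controlled by the second closest forget class (Corollary~\ref{cor:second}).
\item We show that the linear criterion for free deletion holds for all erasers at every noise level, with explicit dimension-free bounds (Theorem~\ref{thm:finite}). In the tied case we find the frontier up to a constant factor (Theorem~\ref{thm:tie}).
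\item We show that the hard gates of \citet{scope} miss the optimal exponent at every exponential leakage level (Proposition~\ref{prop:gate}).
\item We give REFILL, a closed-form eraser that turns any sufficiently accurate gate into exact deletion, for arbitrary known forget distributions (Proposition~\ref{prop:refill}).
\end{itemize}

\section{Related Work}
\label{sec:related}

The closest work is \citet{scope}, from which we take the model, the criterion, the cost, and the use of a gate. Least-squares optimal affine erasure goes back to LEACE~\citep{leace}. Among later unlearners, ERASE~\citep{erase} projects onto the row space of the head and transports gated inputs to randomly chosen retain classes. Our erasers share both the projection and the use of random targets. Its analysis bounds recovery in terms of a divergence from the target class, whereas we optimize retain cost. \citet{sculpt} prove a limit on hiding a forget class by last-layer edits under neural collapse, and \citet{cheng} bound the error of imitating retraining from partial information. Both concern other criteria. Equalizing class laws with one map is also studied as perfect concept erasure, with information-theoretic utility~\citep{perfect}, and as simultaneous optimal transport~\citep{sot}. For two groups and a scalar output, \citet{divol} characterize the optimal label-free map through a barycenter problem. Their loss is averaged over the groups being equalized. Ours is averaged over different classes, which makes it a rare-event quantity, and we know of no earlier determination of its exponent. Several of our tools are classical: purification of randomized rules~\citep{dww}, the change-of-measure arguments of hypothesis testing~\citep{cover}, confusion-matrix inversion as in label-shift correction~\citep{bbse}, and positivity for diagonally dominant systems~\citep{walters,kaykobad}. The integral of a maximum of densities in Proposition~\ref{prop:refill} is a restricted max-Doeblin coefficient~\citep{makur}.

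\section{Theoretical Analysis}
\label{sec:theory}

The $C$ classes split into a forget set $\calF=\{1,\dots,K\}$ with $K\ge2$ and a nonempty retain set $\calR$. Features lie in $\R^d$. Class $c$ has law $P_c$, density $p_c$, and mean $\mu_c$. Let $\UF=\operatorname{span}\{\mu_a-\mu_c:a,c\in\calF\}$ and $\SR=\operatorname{range}(\W^\top)$, and let $\Pi$ be the orthogonal projector onto $\SR$. We call $\Pi z$ the \emph{readout} of $z$. The standard normal distribution function is $\Phi$. Proofs are in the appendix.

\begin{assumption}[Gaussian classes]
\label{ass:gauss}
$P_c=\mathcal N(\mu_c,\sigma^2\I)$ for all $c\in\calF\cup\calR$.
\end{assumption}

This is the shared-covariance model of \citet{scope}. A covariance $\sigma^2\Sigma_0\succ0$ reduces to it by $z\mapsto\Sigma_0^{-1/2}z$ and $\W\mapsto\W\Sigma_0^{1/2}$, which preserves cost, leakage, and the relation $\UF\perp\SR$. We do not assume an isotropic retain second moment. Write $n=\sigma^{-2}$. In asymptotic statements, $n\to\infty$ with the means and the head fixed. Put $\Delta_c=\min_{r\in\calR}\norm{\mu_c-\mu_r}$, and number the forget classes so that $\Delta_1\le\dots\le\Delta_K$.

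\paragraph{Deletion criterion.}
An \emph{eraser} $T$ is a measurable map $\R^d\to\R^d$, possibly randomized. It does not see the label. Let $TP_c$ be its output law on class $c$.

\begin{definition}[Deletion and leakage]
An eraser \emph{deletes} if every linear probe with intercepts has balanced accuracy at most $1/K$ on the edited forget classes. Its \emph{leakage} is $\ell(T)=\max_{a,c\in\calF}\mathrm{TV}(TP_a,TP_c)$.
\end{definition}

An eraser deletes if and only if $\ell(T)=0$ (Lemma~\ref{lem:reduce}). In general, the best measurable classifier beats chance by an amount between $\ell(T)/K$ and $\ell(T)$.

\paragraph{Retain cost.}
With $\DR=|\calR|^{-1}\sum_{r\in\calR}P_r$, define
\[
\RC(T)=\E_{z\sim\DR}\norm{\W(z-T(z))}^2,\qquad
\RC^*(\varepsilon)=\inf\{\RC(T):\ell(T)\le\varepsilon\}.
\]
The infimum is unchanged if we allow only deterministic maps (Lemma~\ref{lem:reduce}). So $\RC^*(0)$ is the frontier of \citet{scope} with the linearity restriction removed. For comparison, a deleting linear map annihilates $\UF$, and the retain second moment dominates $\sigma^2\I$. Such a map therefore costs at least $\sigma^2\norm{\Proj_{\UF}\W^\top}_F^2$.

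\paragraph{The nonlinear frontier.}
Let $f_c(z)=\frac12\norm{z-\mu_c}^2$ and $f_\calR=\min_{r\in\calR}f_r$. For $a\in\calF$ and $t\ge0$, define the cell, the cap, and the supply rate of $a$ by
\begin{gather*}
V_a=\{w:f_a(w)\le f_j(w)\text{ for all }j\in\calF\},\qquad
\calC_a(t)=V_a\cap\{f_a\le t\},\\
s_a(t)=t+\max_{w\in\calC_a(t)}\big(f_\calR(w)-f_a(w)\big).
\end{gather*}
Since $f_\calR-f_a$ is a minimum of affine functions, $s_a(t)$ is the value of a convex program.

\begin{definition}[Witness]
A \emph{witness} is a triple $(a,c,z)$, with $a\ne c$ in $\calF$ and $z\in\R^d$, such that $\Pi z\notin\Pi\,\calC_a(f_c(z))$. For $\lambda\in(0,\infty]$, and with $\inf\emptyset=\infty$, put
\begin{equation}
\label{eq:exponent}
\calE(\lambda)=\inf_{\substack{(a,c,z)\text{ a witness}\\ f_c(z)<\lambda}}\ \max\big\{f_\calR(z),\ s_a(f_c(z))\big\}.
\end{equation}
We call the maximum in~\eqref{eq:exponent} the \emph{rate} of the witness.
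\end{definition}

To interpret this, let $t=f_c(z)$, so that class $c$ has mass about $e^{-nt}$ near $z$. The eraser can move these inputs, disturbing retain mass $e^{-nf_\calR(z)}$. If it does not, class $a$ must deliver equal mass to the readout $\Pi z$. Only the cap can supply it: inputs outside $V_a$ carry more of some other class, and those with $f_a>t$ are too rare. For a witness, no point of the cap has the right readout already. Inputs near some $w$ in the cap must then be moved with probability $e^{-n(t-f_a(w))}$, and the best $w$ disturbs retain mass $e^{-ns_a(t)}$. The main theorem says that, generically, these pairwise obstructions are the only ones.

\begin{assumption}[Distinct readouts]
\label{ass:distinct}
The vectors $\W\mu_c$, $c\in\calF$, are pairwise distinct.
\end{assumption}

For any $\W\ne0$, even of rank one, this fails only on a null set of means.

\begin{theorem}[Nonlinear entanglement frontier]
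\label{thm:main}
Under Assumptions~\ref{ass:gauss} and~\ref{ass:distinct},
\[
\lim_{\sigma\to0}\ -\sigma^2\log\RC^*(0)=\calE(\infty).
\]
Moreover, for every $\lambda\in(0,\infty)$,
\[
\calE(\lambda+)\le\liminf_{\sigma\to0}-\sigma^2\log\RC^*(e^{-\lambda/\sigma^2})
\le\limsup_{\sigma\to0}-\sigma^2\log\RC^*(e^{-\lambda/\sigma^2})\le\calE(\lambda).
\]
As $\calE$ is nonincreasing, the limit exists and equals $\calE(\lambda)$ for all but countably many $\lambda$. The lower bounds on cost hold without Assumption~\ref{ass:distinct}.
\end{theorem}

\begin{corollary}[The second closest class]
\label{cor:second}
Under the same assumptions, if $\Delta_2>0$, then for all $\lambda\in(0,\infty]$,
\[
\max\Big\{\frac{\Delta_1^2}{2},\frac{\Delta_2^2}{8}\Big\}\le
\frac{(\Delta_1^2+\Delta_2^2)^2}{8\Delta_2^2}\le\calE(\lambda)\le\frac{\Delta_2^2}{2}.
\]
\end{corollary}

\paragraph{Beyond the exponent.}
The next result needs neither a limit nor genericity.

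\begin{theorem}[Fixed noise level]
\label{thm:finite}
Under Assumption~\ref{ass:gauss}, the following hold for every $\sigma>0$.
\begin{enumerate}
\item[(a)] $\RC^*(0)=0$ if and only if $\UF\perp\SR$. If $a,c\in\calF$ and $\gamma=\norm{\W(\mu_a-\mu_c)}>0$, then
\[
\RC^*(0)\ge\frac{\gamma^2}{16|\calR|}\,\Phi\Big(\Phi^{-1}(q)-\frac{\max(\Delta_a,\Delta_c)}{\sigma}\Big),
\qquad q=\Phi\Big(\frac{\gamma}{4\sigma\norm{\W}_{\mathrm{op}}}\Big)-\frac12 .
\]
\item[(b)] Define $\beta$ by $\Phi(-\beta)=\frac1{(K+2)(C-1)}$, and let $D$ be the diameter of the set of all class means. If $\Delta_1>0$ and the forget means are pairwise at least $2\sigma\beta$ apart, then
\[
\RC^*(0)\le9K^2D^2\norm{\W}_F^2\ \Phi(\beta-\Delta_1/\sigma).
\]
\end{enumerate}
\end{theorem}

When $\Delta_1=\Delta_2=\Delta$, as in symmetric configurations, the exponent is $\Delta^2/2$, and we can also identify the subexponential factors. Let $e_{cj}$ be the unit vector from $\mu_c$ toward $\mu_j$, and let $\calR_c=\{r\in\calR:\norm{\mu_r-\mu_c}=\Delta\}$. For $G\sim\mathcal N(0,\I)$, put $\psi_c(x)=\Pr[\max_{r\in\calR_c}\langle G,e_{cr}\rangle>x]$, read as $0$ if $\calR_c$ is empty.

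\begin{theorem}[Tied classes]
\label{thm:tie}
Under Assumptions~\ref{ass:gauss} and~\ref{ass:distinct}, suppose $\Delta_1=\Delta_2=\Delta>0$. The equation $\sum_{c\in\calF}\psi_c(b)=1$ has a unique solution, and as $\sigma\to0$,
\[
\RC^*(0)=\Theta\big(\Phi(b-\Delta/\sigma)\big).
\]
\end{theorem}

\paragraph{Hard gates miss the frontier.}
The hard-gated maps of \citet{scope} are $M_h(z)=z-h(z)\Proj z$. Here $h:\R^d\to\{0,1\}$ is measurable, and $\Proj$ is a projection whose range contains $\UF$. In our coordinates $\Proj$ may be oblique.

\begin{proposition}[Hard gates]
\label{prop:gate}
Under Assumptions~\ref{ass:gauss} and~\ref{ass:distinct}, fix such a $\Proj$. If $M_h$ deletes, then $h=1$ almost everywhere, so $M_h$ costs at least the linear frontier. For $\lambda\in(0,\infty)$,
\[
\lim_{\sigma\to0}-\sigma^2\log\inf\{\RC(M_h):\ell(M_h)\le e^{-\lambda/\sigma^2}\}
=\tfrac12\big(\Delta_1-\sqrt{2\lambda}\big)_+^2 .
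\]
\end{proposition}

This is the familiar trade-off between the two errors of a Gaussian test. By Corollary~\ref{cor:second}, whenever $\Delta_2>0$ it is strictly below $\calE(\infty)$, the exponent attainable with no leakage at all.

\section{Refill Erasure}
\label{sec:refill}

A gate leaks because the forget inputs it misses keep their class-specific laws. REFILL leaves those inputs alone and uses the inputs it catches to make up the differences. It has two components, a gate and one resampling law per forget class.

\paragraph{Resampling laws.}
Let $B_1,\dots,B_K$ be disjoint measurable sets, where $B_j$ holds the inputs read as forget class $j$. Let $A$ be the complement of their union. Put
\[
M_{cj}=P_c(B_j),\qquad
\chi=\max_{c\in\calF}\sum_{j\ne c}\frac{M_{cj}}{M_{jj}},\qquad
\Gamma=\int_A\max_{c\in\calF}p_c .
\]

\begin{algorithm}[ht]
\caption{REFILL}
\label{alg:refill}
\begin{algorithmic}[1]
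\REQUIRE forget laws $P_c$; regions $B_1,\dots,B_K$; any probability law $\nu_0$ on $\R^d$
\STATE $\nu\leftarrow\frac1{1-\chi}\one_A\max_cp_c+\big(1-\frac{\Gamma}{1-\chi}\big)\nu_0$ \COMMENT{common output law}
\STATE $\nu_j\leftarrow\sum_{c\in\calF}(M^{-1})_{jc}\,(\nu-\one_AP_c)$ for $j\in\calF$
\STATE \textbf{return} $T$, with $T(z)=z$ on $A$ and $T(z)\sim\nu_j$ on $B_j$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Exact deletion from an imperfect gate]
\label{prop:refill}
Let the forget laws be arbitrary, with densities taken with respect to a common dominating measure. Suppose all $M_{jj}>0$, $\chi<1$, and $\Gamma\le1-\chi$. Then each $\nu_j$ is a probability law with $M_{jj}\nu_j\le\nu$, and $TP_c=\nu$ for every $c\in\calF$. The hypotheses hold whenever all $M_{jj}\ge1-\frac1{K+2}$. Conversely, if some deleting eraser is the identity on $A$, then $\Gamma\le1$.
\end{proposition}

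\paragraph{Choice of gate.}
If the $B_j$ are the decision regions of the frozen head, REFILL edits only inputs on which the hard gate of \citet{scope} fires. It deletes exactly once each forget class has recall at least $1-\frac1{K+2}$. Under Assumption~\ref{ass:gauss}, one can instead take $B_j$ to be the ball of radius $\sqrt\sigma$ about $\mu_j$. This uses no information about the retain classes and costs at most $e^{-n\Delta_1^2/2+o(n)}$, by~\eqref{eq:refillcost}. That exponent is optimal in the setting of Theorem~\ref{thm:tie}.

When $\Delta_1<\Delta_2$, the optimal exponent is larger. The eraser attaining it keeps the readout of almost all of class $1$ and sends the other forget classes onto it. It also diverts an exponentially small part of class $1$ to mask their tails. This eraser, built in Appendix~\ref{app:upper}, uses the retain means.

\section{Examples}
\label{sec:examples}

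\subsection{Deletion Without Separation}
Let $d=1$ and $\W=1$. Take forget means $\mu_1=\alpha>0$ and $\mu_2=-\alpha$, and one retain mean $L\ge\alpha$. With $x=|z+\alpha|$, the cap is $\calC_1(f_2(z))=[(\alpha-x)_+,\alpha+x]$. So $(1,2,z)$ is a witness exactly when $z<0$. For $-\alpha\le z<0$ the supply rate is $(L+z)^2/2$, and the rate is $(L-z)^2/2$. All other witnesses have rate at least $(L+\alpha)^2/2$. Hence
\[
\calE(\lambda)=\tfrac12\max\{L,\ L+\alpha-\sqrt{2\lambda}\}^2 .
\]
The map $T(z)=|z|$ deletes and attains $\calE(\infty)=L^2/2$. At $L=\alpha$, a forget class and the retain class are identical, yet the exponent is $\alpha^2/2=\Delta_2^2/8$. This meets the lower bound of Corollary~\ref{cor:second}.

\subsection{The Principal Angle Still Matters}
Place the same means on the first axis of $\R^2$, and let $\W=u^\top$ with $u=(\cos\theta,\sin\theta)$. Then $\theta$ is the principal angle between $\UF$ and $\SR$. At $\theta=0$, the calculation above gives $\calE(\infty)=L^2/2$. As $\theta\uparrow\pi/2$, the exponent tends to $(L+\alpha)^2/2=\Delta_2^2/2$.

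To see this, take a witness of rate below $\Delta_2^2/2$. It has the form $(1,2,z)$ with $x=\norm{z-\mu_2}\le\Delta_2$. Once $\Delta_2\cos\theta\le\alpha$, its cap contains $\mu_1\pm xu$, so the witness condition forces $\langle u,z-\mu_2\rangle<2\alpha\cos\theta-x$. Thus $\norm{z-\mu_2+xu}^2\le4\alpha\Delta_2\cos\theta$. The first coordinate of $z$ tends to $-\alpha$, and $f_\calR(z)\ge\Delta_2^2/2-o(1)$. So distances between means do not determine the exponent.

\subsection{Equidistant Classes}
Suppose all means are at mutual distance $\Delta$ and Assumption~\ref{ass:distinct} holds. The constant $b$ of Theorem~\ref{thm:tie} solves $\Pr[G_0+\max_{r\in\calR}G_r>\sqrt2\,b]=1/K$, where the $G_i$ are independent standard normals. With one retain class, $b=\Phi^{-1}(1-1/K)$. The best hard gate with leakage $e^{-n\Delta^2/8}$ costs $e^{-n\Delta^2/8+o(n)}$. REFILL has zero leakage, and its cost exponent is four times as large.

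\section{Conclusion}
Allowing arbitrary erasers does not change when deletion is free, but it generically makes the cost exponentially small, with the exponent~\eqref{eq:exponent}. Our results are population statements about the within-forget criterion. They assume known class laws and do not claim that forget inputs become indistinguishable from retain inputs. When some but not all forget means share a readout, the converse in Theorem~\ref{thm:main} and the bounds of Theorem~\ref{thm:finite} still apply, but we have not determined the exponent.

\appendix

\section{Preliminaries}

We write $\gtrsim$ for an inequality up to a positive constant independent of $n$ and of the eraser. The total mass of a measure $Q$ is $|Q|$, and $\Pi_\#Q$ is its image under $\Pi$. For matrices, $\norm{\cdot}_\infty$ is the largest absolute row sum. We use the Gaussian tail estimate
\begin{equation}
\label{eq:tail}
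\int_{\{f_c\ge x\}}(1+\norm z^2)\,dP_c\le e^{-nx+o(n)}\qquad(x\ge0\text{ fixed},\ c\in\calF\cup\calR).
\end{equation}
For an eraser $T$ and $\delta>0$, let $m(w)=\Pr[\norm{\Pi(T(w)-w)}\ge\delta]$ be the probability that $w$ is moved. If $w_{\min}$ is the least nonzero singular value of $\W$, then
\begin{equation}
\label{eq:move}
\RC(T)\ge w_{\min}^2\,\delta^2\int m\,d\DR .
\end{equation}
Taking $w=\mu_a$ in the definition of $s_a$ gives $s_a(t)\ge t+\Delta_a^2/2$, with equality at $t=0$. The function $s_a$ is also continuous. Indeed, for $t'<t$, scaling about $\mu_a$ by $\sqrt{t'/t}$ maps $\calC_a(t)$ into its subset $\calC_a(t')$ and moves points by at most $\sqrt{2t}-\sqrt{2t'}$.

\begin{lemma}
\label{lem:reduce}
An eraser deletes if and only if $\ell(T)=0$. Under Assumption~\ref{ass:gauss}, restricting to deterministic erasers does not change $\RC^*(\varepsilon)$ for any $\varepsilon\ge0$.
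\end{lemma}

\begin{proof}
If $\ell(T)=0$, every classifier has balanced accuracy $1/K$. Conversely, let $T$ delete, and fix $a\ne c$ and $v\in\R^d$. Let $b$ be an atom of $\langle v,x\rangle$ under neither $TP_a$ nor $TP_c$. Give class $a$ the score $\langle v,x\rangle-b$, class $c$ its negative, and all other classes the score $-1$. This probe has accuracy at most $1/K$, which says $TP_a(\langle v,x\rangle>b)\le TP_c(\langle v,x\rangle>b)$. Exchanging $a$ and $c$ gives equality. Only countably many $b$ were excluded, so $TP_a=TP_c$ by the Cram\'er--Wold theorem.

For the second claim we use the following theorem of \citet{dww}. Given finitely many finite atomless measures and measurable functions $k_1,\dots,k_N\ge0$ with sum $1$, there is a measurable partition $E_1,\dots,E_N$ with $Q(E_i)=\int k_i\,dQ$ for every $i$ and every given measure $Q$.

Let $T$ have finite cost, so that $\Pi T(z)$ is square integrable under $\DR$. Rounding $\Pi T(z)$ to a suitable finite set $\{x_1,\dots,x_N\}$ changes the cost arbitrarily little and cannot increase leakage. Let $k_i(z)$ be the probability that the rounded output is $x_i$. Apply the theorem to the forget laws and the measures $\norm{\W(z-x_i)}^2\DR(dz)$. The map equal to $x_i$ on $E_i$ has the same cost and forget output laws as the rounded eraser.
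\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:second}}

We treat exact deletion as the case $\lambda=\infty$, with $e^{-n\lambda}=0$.

\subsection{Lower bound on the cost}

Fix a witness $(a,c,z)$ with $t=f_c(z)<\lambda$, and fix $\gamma>0$. Put $4\delta=\dist(\Pi z,\Pi\calC_a(t))>0$. As $\eta\downarrow0$, the compact sets
\[
\calC^\eta=\{f_a\le t+2\eta\}\cap\{f_a\le f_j+\eta\text{ for all }j\in\calF\}
\]
decrease to $\calC_a(t)$. We can therefore fix $\eta\in(0,\gamma)$ with $t+2\eta<\lambda$ such that
\[
\dist(\Pi z,\Pi\calC^\eta)\ge3\delta,\qquad f_\calR-f_a\le s_a(t)-t+\gamma\ \text{ on }\calC^\eta .
\]
Fix a ball $N$ about $z$, of radius at most $\delta$, on which $f_c\le t+\eta$ and $f_\calR\le f_\calR(z)+\gamma$.

Let $\ell(T)\le e^{-n\lambda}$. Define $m$ as in~\eqref{eq:move}, and let $k(w)=\Pr[\norm{\Pi(T(w)-z)}\le2\delta]$. By the triangle inequality, $k\ge1-m$ on $N$ and $k\le m$ on $\calC^\eta$.

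If $\int_Nm(w)\,dw\ge\frac12\vol N$, then $\int m\,d\DR\gtrsim e^{-n(f_\calR(z)+\gamma)}$.

Otherwise $x:=\int k\,dP_c\gtrsim e^{-n(t+\eta)}$. The numbers $\int k\,dP_j$, $j\in\calF$, are probabilities of one output event, and $\ell(T)=o(x)$. So all of them equal $(1+o(1))x$. At a point outside $\calC^\eta$, either $f_a>t+2\eta$, or $p_a<e^{-n\eta}p_j$ for some $j\in\calF$. By~\eqref{eq:tail},
\[
\int_{\R^d\setminus\calC^\eta}k\,dP_a\le e^{-n(t+2\eta)+o(n)}+e^{-n\eta}\sum_{j\in\calF}\int k\,dP_j=o(x).
\]
Hence $\int_{\calC^\eta}m\,dP_a\ge x/2$ for large $n$. The density of $\DR$ is at least $|\calR|^{-1}e^{-n(f_\calR-f_a)}p_a$, so $\int m\,d\DR\gtrsim e^{-n(s_a(t)+2\gamma)}$.

All estimates are uniform in $T$. In both cases~\eqref{eq:move} gives
\[
\RC(T)\gtrsim\exp\big(-n(\max\{f_\calR(z),s_a(t)\}+2\gamma)\big).
\]
Letting $\gamma\downarrow0$ and optimizing over witnesses proves $\limsup-n^{-1}\log\RC^*(e^{-n\lambda})\le\calE(\lambda)$. Assumption~\ref{ass:distinct} was not used.

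\subsection{A geometric lemma}

For $c\in\calF\setminus\{1\}$, let
\[
U_c=\{z:\text{some }w\in\inter V_1\text{ has }\Pi w=\Pi z\text{ and }f_1(w)<f_c(z)\}.
\]
On this set, class $1$ masks class $c$ with room to spare. It is open, since $w$ can be translated along with $z$. The next lemma rules out borderline regions.

\begin{lemma}
\label{lem:closure}
Under Assumption~\ref{ass:distinct}, every $z\notin U_c$ is a limit of points $z'$ for which $(1,c,z')$ is a witness.
\end{lemma}

\begin{proof}
Suppose an open ball $N$ about $z$ contains no such $z'$. We show that $z\in U_c$. Write $y=\Pi z$ and $y_j=\Pi\mu_j$. For $y'\in\Pi V_1$, put
\[
g(y')=\min\{\norm{(\I-\Pi)(w-\mu_1)}:w\in V_1,\ \Pi w=y'\}.
\]
This function is convex because $V_1$ is convex. The minimum of $f_1$ on $V_1\cap\Pi^{-1}y'$ is $F(y')=\frac12\norm{y'-y_1}^2+\frac12g(y')^2$. Our supposition says that $\Pi N\subseteq\Pi V_1$ and $F(\Pi z')\le f_c(z')$ for all $z'\in N$.

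Assume first that $F(y)=f_c(z)$. Then $z$ minimizes $f_c$ on $N\cap\Pi^{-1}y$, so $(\I-\Pi)(z-\mu_c)=0$. Taking $z'=z+v$ for small $v\in\SR$ gives
\[
g(y+v)^2\le l(v):=\norm{y+v-y_c}^2-\norm{y+v-y_1}^2,
\]
with equality at $v=0$. The function $l$ is affine, and it is nonconstant because $y_c\ne y_1$. Choose a small $v$ with $l(v)\ne l(0)$. Convexity of $g$ and strict concavity of the square root give
\[
g(y)\le\tfrac12\big(g(y+v)+g(y-v)\big)\le\tfrac12\big(\sqrt{l(v)}+\sqrt{l(-v)}\big)<\sqrt{l(0)}=g(y),
\]
a contradiction.

Hence some $w\in V_1$ has $\Pi w=y$ and $f_1(w)<f_c(z)$. It remains to move $w$ into the interior. For small $\epsilon>0$, the point $y+\epsilon(y-y_1)$ lies in $\Pi N$, so it equals $\Pi w'$ for some $w'\in V_1$. Since $\mu_1\in\inter V_1$, the point $w^\circ=(w'+\epsilon\mu_1)/(1+\epsilon)$ lies in $\inter V_1$, and $\Pi w^\circ=y$. A sufficiently small step from $w$ toward $w^\circ$ shows that $z\in U_c$.
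\end{proof}

\subsection{Upper bound on the cost}
\label{app:upper}

Let $\lambda'=\infty$ if $\lambda=\infty$, and otherwise fix any finite $\lambda'>\lambda$. It suffices to prove that $\liminf-n^{-1}\log\RC^*(e^{-n\lambda})\ge\calE(\lambda')$. If $\calE(\lambda')=0$, a constant map does this. Otherwise fix $0<\xi<\calE(\lambda')$. We build an eraser of cost at most $e^{-n\xi+o(n)}$. Class indices below range over $\calF$.

Let $A_0=\{f_\calR\le\xi\}$, a compact set. For $c\ne1$, the triple $(1,c,\mu_c)$ is a witness of rate $\Delta_c^2/2=f_\calR(\mu_c)$. Hence $\mu_c\notin A_0$.

\paragraph{Step 1: a level below which all tails are masked.}
We claim that there is $\tau\in(0,\infty)$ such that
\begin{equation}
\label{eq:masked}
A_0\cap\{f_c\le\tau\}\subseteq U_c\quad\text{for all }c\ne1,
\end{equation}
and either (I) $s_1(\tau)>\xi$ or (II) $\tau>\lambda$.

Let $\tau^*=\inf\{f_c(z):c\ne1,\ z\in A_0\setminus U_c\}$. Every $\tau<\tau^*$ satisfies~\eqref{eq:masked}. If $\tau^*=\infty$, any $\tau>\xi$ satisfies (I). Otherwise, by compactness, $\tau^*$ is attained at some pair $(c,z)$, and it is positive because $\mu_c\notin A_0$. If $\tau^*\ge\lambda'$, any $\tau\in(\lambda,\tau^*)$ satisfies (II). If $\tau^*<\lambda'$, Lemma~\ref{lem:closure} and continuity give
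\[
\max\{f_\calR(z),s_1(\tau^*)\}\ge\calE(\lambda')>\xi .
\]
Since $f_\calR(z)\le\xi$, we get $s_1(\tau^*)>\xi$, and a slightly smaller $\tau$ satisfies (I). This proves the claim. Fix one alternative that holds. For exact deletion it must be (I).

\paragraph{Step 2: the regions.}
Let
\[
A_1=\{f_1\le\tau\}\cap\{p_c\le p_1/8\text{ for all }c\ne1\},\qquad A=A_0\cup A_1 .
\]
Any fixed compact subset of $\inter V_1\cap\{f_1\le\tau\}$ lies in $A_1$ for large $n$. In particular, a fixed ball about $\mu_1$ does. Also, $A$ lies in the fixed compact set $A_0\cup\calC_1(\tau)$, which contains none of $\mu_2,\dots,\mu_K$. Partition $\R^d\setminus A$ into $B_2,\dots,B_K$ according to the nearest of these means. Then $P_c(B_j)\to\one\{c=j\}$, so the matrix
\[
J=\big(P_c(B_j)-P_1(B_j)\big)_{c,j\ne1}
\]
tends to the identity.

Next we choose a diversion probability $\pi$. In case (II), let $\pi=0$. In case (I), fix $\tau_0\in(0,\tau)$ with $s_1(\tau_0)>\xi$. The cap $\calC_1(\tau_0)$ is convex with nonempty interior. Its interior therefore contains a closed ball $N$ on which $\tau_0+f_\calR-f_1>\xi$. Put
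\[
\pi=\tfrac12e^{-n(\tau_0-f_1)}\one_N .
\]
In both cases $\pi\le\frac12\one_{A_1}$ for large $n$. Write $u_c=\int\pi\,dP_c$. In case (I), direct integration gives
\begin{equation}
\label{eq:supply}
u_1=e^{-n\tau_0+o(n)},\qquad u_c=o(u_1)\ \ (c\ne1),\qquad\int\pi\,d\DR\le e^{-n\xi+o(n)} .
\end{equation}
The middle estimate holds because $f_c-f_1$ has a positive minimum on $N\subset\inter V_1$.

The eraser acts as follows, with probability laws $\nu_1,\dots,\nu_K$ still to be chosen. An input $z\in A$ is sent to $\Pi z$ with probability $1-\pi(z)$, and is otherwise replaced by a draw from $\nu_1$. An input in $B_j$ is replaced by a draw from $\nu_j$. With $Q_c=\Pi_\#((\one_A-\pi)P_c)$, the output laws are
\begin{equation}
\label{eq:output}
TP_c=Q_c+u_c\nu_1+\sum_{j\ne1}P_c(B_j)\,\nu_j .
\end{equation}

\paragraph{Step 3: domination.}
For $c\ne1$, write $Q_c=Q_c'+H_c$, where $H_c$ is the contribution of inputs in $(A_0\setminus A_1)\cap\{f_c>\tau\}$. Let $H=\sum_{c\ne1}H_c$. We claim that, for large $n$,
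\begin{equation}
\label{eq:dom}
|H|\le e^{-n\tau+o(n)},\qquad Q_c'\le\tfrac14Q_1\ \text{ as measures}.
\end{equation}
The first bound follows from~\eqref{eq:tail}. For the second, inputs in $A_1$ contribute at most $Q_1/8$. The remaining inputs lie in the compact set $A_0\cap\{f_c\le\tau\}$. By~\eqref{eq:masked}, each point of this set is the center of a closed ball $O$ for which there are $v\in\ker\Pi$ and $\eta>0$ with
\[
O+v\subseteq\inter V_1\cap\{f_1\le\tau\},\qquad f_1(z+v)\le f_c(z)-\eta\ \text{ for }z\in O .
\]
Translation by $v$ preserves Lebesgue measure and readouts. So, for large $n$,
\[
\Pi_\#(\one_OP_c)\le e^{-n\eta}\,\Pi_\#(\one_{O+v}P_1)\le2e^{-n\eta}Q_1 .
\]
Finitely many such balls, chosen independently of $n$, cover the set. Their total contribution is at most $o(1)Q_1$, which proves~\eqref{eq:dom}.

\paragraph{Step 4: balancing.}
Let $\nu_1=H/|H|$, or a point mass at $0$ if $H=0$. Put $\Lambda=Q_1+u_1\nu_1$. For $c\ne1$, define
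\[
\zeta_c=\begin{cases}\Lambda-Q_c-u_c\nu_1&\text{in case (I)},\\[2pt]
\Lambda-Q_c'-|H_c|\,Q_1/|Q_1|&\text{in case (II)}.\end{cases}
\]
In case (I), $H_c+u_c\nu_1\le(|H|+u_c)\nu_1=o(u_1)\nu_1$ by~\eqref{eq:supply}, \eqref{eq:dom}, and $\tau_0<\tau$. In case (II), $|H_c|/|Q_1|\to0$. With~\eqref{eq:dom}, both cases give $\Lambda/2\le\zeta_c\le\Lambda$ for large $n$. In both cases also
\[
|\zeta_c|=P_1(A)-P_c(A)=\sum_{j\ne1}J_{cj}.
\]
Set $\nu_j=\sum_{c\ne1}(J^{-1})_{jc}\zeta_c$ for $j\ne1$. The last display shows that $\nu_j$ has total mass $1$. It is nonnegative for large $n$, since
\[
\nu_j\ge\zeta_j-\norm{J^{-1}-\I}_\infty\Lambda\ge\big(\tfrac12-o(1)\big)\Lambda .
\]
So the eraser is well defined. By~\eqref{eq:output},
\[
TP_c-TP_1=Q_c+u_c\nu_1-\Lambda+\zeta_c .
\]
In case (I) this is zero, and $T$ deletes exactly. In case (II) it equals $H_c-|H_c|Q_1/|Q_1|$, so $\ell(T)\le2|H|\le e^{-n\lambda}$ for large $n$.

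\paragraph{Step 5: the cost.}
Sending $z$ to $\Pi z$ costs nothing. All the $\nu_j$ are supported in a bounded set independent of $n$, and $f_\calR>\xi$ outside $A$. By~\eqref{eq:tail} and~\eqref{eq:supply},
\[
\RC(T)\le O(1)\int(1+\norm z^2)\big(\one\{f_\calR>\xi\}+\pi\big)\,d\DR\le e^{-n\xi+o(n)} .
\]
Letting $\xi\uparrow\calE(\lambda')$, and then $\lambda'\downarrow\lambda$ if $\lambda$ is finite, proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollary~\ref{cor:second}}

The witness $(1,2,\mu_2)$ has rate $\Delta_2^2/2$, which gives the upper bound. A witness $(a,c,z)$ with $a\ne1$ has rate at least $\Delta_a^2/2\ge\Delta_2^2/2$. If $a=1$ and $x=\norm{z-\mu_c}$, twice its rate is at least
\[
\max\{(\Delta_2-x)_+^2,\ x^2+\Delta_1^2\}.
\]
The first term is nonincreasing in $x$ and the second is increasing. They meet at $x=(\Delta_2^2-\Delta_1^2)/(2\Delta_2)$, with value $(\Delta_1^2+\Delta_2^2)^2/(4\Delta_2^2)$. This value lies between $\max\{\Delta_1^2,\Delta_2^2/4\}$ and $\Delta_2^2$.\qed

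\section{Proof of Proposition~\ref{prop:refill} and a Cost Bound}

Write $M=(\I+O)\operatorname{diag}(M_{jj})$, where $O$ has nonnegative entries and $\norm O_\infty=\chi<1$. Then $M$ is invertible. Fix a measurable set $S$, and put $L=\nu(S)$ and $b_c=L-P_c(S\cap A)$. Since $\one_AP_c\le(1-\chi)\nu$, we have $b\in[\chi L,L]^K$. So $x\mapsto b-Ox$ is a contraction of $[0,L]^K$ into itself. Its fixed point is $(\I+O)^{-1}b=(M_{jj}\nu_j(S))_j$. This proves $0\le M_{jj}\nu_j\le\nu$. For $S=\R^d$ we have $b=M\one$, so each $\nu_j$ has mass $1$. Finally, $TP_c=\one_AP_c+\sum_jM_{cj}\nu_j=\nu$.

If all $M_{jj}\ge1-\frac1{K+2}$, then $\chi\le\frac1{K+1}$ and $\Gamma\le\sum_cP_c(A)\le\frac K{K+2}\le1-\chi$. For the converse, the common output law dominates each $\one_AP_c$, hence their maximum, so $\Gamma\le1$.\qed

\paragraph{Cost in the Gaussian model.}
Take $\nu_0$ to be the point mass at $\mu_1$, and let $D$ be the diameter of the set of means. Suppose that, for each $j\in\calF$ and $r\in\calR$, the set $B_j$ lies in a halfspace of $P_r$-probability $\Phi(-x)$. Then
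\begin{equation}
\label{eq:refillcost}
\RC(T)\le2K\norm{\W}_F^2\,\Phi(-x)\Big[\sigma^2(x^2+3)+\Big(\frac K{1-\chi}+1\Big)\frac{D^2+\sigma^2}{\min_jM_{jj}}\Big].
\end{equation}
To prove this, let $X\sim\nu_j$ and use $\norm{\W(z-X)}^2\le2\norm{\W(z-\mu_r)}^2+2\norm{\W(X-\mu_r)}^2$. Under $P_r$, let $g$ be the standardized coordinate of $z$ normal to the halfspace. Then $\E[\norm{\W(z-\mu_r)}^2\mid g]\le\sigma^2\norm{\W}_F^2(1+g^2)$. Mills' inequality gives $\E[g^2\one\{g\ge x\}]=x\Phi'(x)+\Phi(-x)\le(x^2+2)\Phi(-x)$, which accounts for the first term. For the second, $M_{jj}\nu_j\le\nu\le\nu_0+(1-\chi)^{-1}\sum_{c\in\calF}P_c$. Under $\nu_0$ and under each $P_c$, the mean of $\norm{\W(X-\mu_r)}^2$ is at most $\norm{\W}_F^2(D^2+\sigma^2)$. Summing over $j$ and averaging over $r$ gives~\eqref{eq:refillcost}.

\section{Proof of Theorem~\ref{thm:finite}}

(a) If $\UF\perp\SR$, then $\Pi$ deletes at zero cost. Otherwise some pair has $\gamma>0$, so it suffices to prove the displayed bound, which is positive.

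Let $v=\W^\top\W(\mu_a-\mu_c)/\gamma$. Then $\langle v,\mu_a-\mu_c\rangle=\gamma$, $\norm v\le\norm{\W}_{\mathrm{op}}$, and $|\langle v,w\rangle|\le\norm{\W w}$ for all $w$. Put $x=\frac12\langle v,\mu_a+\mu_c\rangle$. If $T$ deletes, then $\langle v,T(z)\rangle$ has the same law under $P_a$ and $P_c$. Exchanging $a$ and $c$ if necessary, we may assume that it is at most $x$ with probability at least $\frac12$. On the other hand, $P_a(\langle v,z\rangle\ge x+\gamma/4)\ge q+\frac12$. So $k(z)=\Pr[\norm{\W(z-T(z))}\ge\gamma/4]$ satisfies $\int k\,dP_a\ge q$. For the retain class $r$ nearest to $a$, the Neyman--Pearson lemma gives $\int k\,dP_r\ge\Phi(\Phi^{-1}(q)-\Delta_a/\sigma)$. Since $\RC(T)\ge\frac{\gamma^2}{16|\calR|}\int k\,dP_r$, the bound follows.

(b) For $c\in\calF$, let
\[
B_c=\{z:\langle z-\mu_c,e_{cj}\rangle<\sigma\beta\text{ for all }j\in(\calF\cup\calR)\setminus\{c\}\}.
\]
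These sets are disjoint by the separation hypothesis, and $M_{cc}\ge1-\frac1{K+2}\ge\frac34$ by a union bound. So REFILL deletes, with $K/(1-\chi)\le K+1$, and~\eqref{eq:refillcost} applies with $x=\Delta_1/\sigma-\beta$. As $\Phi(-\beta)\le\frac18$, we have $\beta>1$. Together with $D\ge2\sigma\beta$, this gives $\sigma\le D/2$ and $\sigma|x|\le D$. The bracket in~\eqref{eq:refillcost} is therefore at most $D^2(\frac74+\frac53(K+2))\le\frac92KD^2$.\qed

\section{Proof of Theorem~\ref{thm:tie}}

\paragraph{The threshold.}
The function $\Psi=\sum_c\psi_c$ is continuous and nonincreasing. Its limit is at least $2$ at $-\infty$ and is $0$ at $+\infty$, so $\Psi(b)=1$ for some $b$. As $\psi_1(b),\psi_2(b)>0$, every $\psi_c(b)$ is less than $1$. Hence the $1$-Lipschitz function $\rho(g)=\max_{r\in\calR_1}\langle g,e_{1r}\rangle$ is below $b$ at some point and above $b$ at another. Take a thin cylinder around the segment joining them. For some $\eta_0>0$, along every segment of the cylinder parallel to its axis, $\rho$ runs from below $b-\eta_0$ to above $b+\eta_0$. For $\sigma<\eta_0$, each such segment spends length at least $\sigma$ in each of $\{b-\sigma<\rho\le b\}$ and $\{b<\rho\le b+\sigma\}$. The standard Gaussian density is bounded below on the cylinder. So there is $\kappa>0$ such that, for all small $\sigma$,
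\begin{equation}
\label{eq:slope}
\Psi(b-\sigma)\ge1+\kappa\sigma,\qquad\Psi(b+\sigma)\le1-\kappa\sigma .
\end{equation}
In particular, $b$ is unique. By Mills' ratio, both $\Phi(b-\Delta/\sigma)$ and $\Phi(b+\sigma-\Delta/\sigma)$ have the order of $\sigma\exp(b\Delta/\sigma-\Delta^2/(2\sigma^2))$.

\paragraph{Upper bound.}
Fix $\eta>0$ below half the least distance between forget means, such that $\norm{\mu_r-\mu_c}\ge\Delta+2\eta$ whenever $c\in\calF$ and $r\in\calR\setminus\calR_c$. Let
\[
B_c=\{\norm{z-\mu_c}\le\eta\}\cap\{\langle z-\mu_c,e_{cr}\rangle\le\sigma(b+\sigma)\text{ for all }r\in\calR_c\}.
\]
Then $M_{cc}=1-\psi_c(b+\sigma)-o(\sigma)$ is bounded away from $0$, and the off-diagonal entries of $M$ are exponentially small. So $\chi=o(\sigma)$. By~\eqref{eq:slope}, $\Gamma\le\sum_c(1-M_{cc})\le1-\kappa\sigma+o(\sigma)\le1-\chi$ for small $\sigma$. Thus REFILL deletes. The bound~\eqref{eq:refillcost} applies with $x=\Delta/\sigma-b-\sigma$, and its bracket stays bounded.

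\paragraph{Lower bound.}
Let $T$ delete, with common output law $\nu$. Let $5\delta$ be the least distance between readouts of forget means, and define $m$ as in~\eqref{eq:move}. The sets $O_c=\{x:\norm{\Pi(x-\mu_c)}\le2\delta\}$ are disjoint, so
\[
\sum_{c\in\calF}\int(1-m)\,dP_c\le\sum_{c\in\calF}\big(\nu(O_c)+P_c(\norm{z-\mu_c}>\delta)\big)\le1+o(\sigma).
\]
Let $Z_c=\{z:\langle z-\mu_c,e_{cr}\rangle>\sigma(b-\sigma)\text{ for some }r\in\calR_c\}$. By~\eqref{eq:slope}, $\sum_cP_c(Z_c)\ge1+\kappa\sigma$. Subtracting, some $c$ has $\int_{Z_c}m\,dP_c\gtrsim\sigma$. At each point of $Z_c$, some $r\in\calR_c$ satisfies
\[
\frac{p_r(z)}{p_c(z)}=\exp\Big(\frac{\Delta\langle z-\mu_c,e_{cr}\rangle}{\sigma^2}-\frac{\Delta^2}{2\sigma^2}\Big)
\ge\exp\Big(\frac{b\Delta}\sigma-\Delta-\frac{\Delta^2}{2\sigma^2}\Big).
\]
Now~\eqref{eq:move} gives $\RC(T)\gtrsim\sigma\exp(b\Delta/\sigma-\Delta^2/(2\sigma^2))$.\qed

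\section{Proof of Proposition~\ref{prop:gate}}

Gated inputs are sent into $\ker\Proj$, a Lebesgue null set. Off this set, the output law of class $c$ has density $\one\{h=0\}p_c$. Hence
\begin{equation}
\label{eq:gateleak}
\ell(M_h)\ge\tfrac12\int_{\{h=0\}}|p_1-p_2| .
\end{equation}
Since $p_1\ne p_2$ almost everywhere, deletion forces $h=1$ almost everywhere.

Now fix $\gamma>0$, and put $\xi(\lambda)=\frac12(\Delta_1-\sqrt{2\lambda})_+^2=\inf_{\{f_1<\lambda\}}f_\calR$. The projection $\Proj$ fixes $\UF$, so $\W\Proj\ne0$. Choose a closed ball $N\subset\{f_1<\lambda\}$ on which $f_\calR\le\xi(\lambda)+\gamma$, and which misses both $\ker(\W\Proj)$ and the hyperplane $\{f_1=f_2\}$. For large $n$ we have $|p_1-p_2|\ge p_1/2$ on $N$, and $e^{n\lambda}p_1\to\infty$ uniformly there. If $\ell(M_h)\le e^{-n\lambda}$, then~\eqref{eq:gateleak} forces $\vol(N\cap\{h=0\})=o(1)$. Therefore $\RC(M_h)\gtrsim e^{-n(\xi(\lambda)+\gamma)}$.

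Conversely, take $h=\one\{\min_{c\in\calF}f_c\le\lambda+\gamma\}$. Under each forget law, $M_h$ agrees with the deleting map $\I-\Proj$ except with probability at most $e^{-n(\lambda+\gamma)+o(n)}$. So $\ell(M_h)\le e^{-n\lambda}$ for large $n$. On $\{h=1\}$ we have $f_\calR\ge\xi(\lambda+\gamma)$, so $\RC(M_h)\le e^{-n\xi(\lambda+\gamma)+o(n)}$ by~\eqref{eq:tail}. Let $\gamma\downarrow0$.\qed

\end{document}
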